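# Corrected scores without the error covariance: root-$n$ estimation in semiparametric regression with bounded covariates and normal measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maity and Apanasovich (2011) proved that Monte Carlo corrected scores give root-$n$ estimators in general semiparametric regression when the covariance matrix of the normal measurement error is known or is estimated from replicates. We remove this requirement. Our setting is that of bounded true covariates and entire estimating functions that are unbiased given all the covariates, as likelihood scores are. Under regularity conditions and a rank condition, a single measurement per subject yields a root-$n$ normal estimator of the parametric part. The nonparametric part has the same limit law as with known covariance. We verify the rank condition by an argument at the boundary of the covariate support. It holds for generalized partially linear models. If the conditional support has positive volume, it also holds for convex predictors, and for arbitrary analytic mean functions combined with a normal, Poisson or gamma variance function. In mean regression with a bounded response, under support and nondegeneracy assumptions, it is necessary and sufficient for regular estimation of the regression parameter together with the relevant part of the covariance.

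**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Kernel method, measurement error, Monte Carlo corrected score, semiparametric regression, unknown error covariance.

## 1. Introduction

Corrections for covariate measurement error usually depend on outside information about the size of the error. Suppose that a response $Y$ depends parametrically on $X$ and nonparametrically on $Z$, and that $W=X+U$ is recorded in place of $X$, with $U$ normal. Maity and Apanasovich ([13]) combined the complex-variable correction of [20, 15] with the kernel methods of Lin and Carroll ([11]). Their Theorem 2.1 gives root-$n$ normality for a general entire criterion function and bounded $X$, provided that the covariance of $U$ is known. They also allow it to be estimated from replicates. The locally efficient method of Ma and Carroll ([12]) and the M-estimators of Butucea and Taupin ([7]) likewise start from a specified error distribution.

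Less is known without such information. For linear regression, Reiersøl ([16]) showed that nonnormality of $X$ identifies the slope, and Bickel and Ritov ([3]) studied efficient estimation. Schennach and Hu ([17]) identified nonlinear regressions with a scalar regressor and an additive independent disturbance, and proposed a sieve estimator. Gassiat, Le Corff and Lehéricy ([9]) obtained related identification results for light-tailed signals. Ben-Moshe, D'Haultfœuille and Lewbel ([1]) treated additive and polynomial models in which other covariates take the place of instruments. These papers allow more general error laws than we do, but they rely on particular regression structures. Closest to us in method are Evdokimov and Zeleneev ([8]), who estimate error moments from corrected moment equations in a regime where the error is small. Estimators of the error variance based on $W$ alone have logarithmic rates ([14, 6]), which is too slow for use in a root-$n$ corrected score estimator.

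In this paper we obtain root-$n$ normality in the general model of [13] with multivariate $X$, a fixed and unknown error covariance matrix, and no replicates, instruments or validation data. We require the estimating function to be unbiased given $(X,Z)$, and we show that without this requirement no polynomial rate is possible. The main difficulty is to prove that a change in the error covariance cannot imitate a change in the regression. We show that such an imitation forces the law of $X$ to satisfy a first-order differential equation. In broad classes of nonlinear models, compact support then excludes all changes except those that leave the corrected score unbiased. To our knowledge, neither the general limit theorem nor this verification of its rank condition has appeared before.

Several tools in the construction are standard. Exponential weights at generic points are due to Bierens ([4]), and sample splitting is used as in Schick ([18]). Redundant parameters are handled in the spirit of Shapiro ([19]). Our preliminary covariance estimator adapts the Laplace transform idea of Matias ([14]).

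The paper is arranged as follows. Section 2 gives the estimator and its asymptotic theory. Section 3 verifies the rank condition in regression models and establishes its necessity. Section 4 discusses limitations. Conditions and proofs are in the appendices.

## 2. Methodology

We observe independent copies $(Y_i,W_i,Z_i)$, $i=1,\dots,n$, of $(Y,W,Z)$. Here $Z$ is scalar, $X\in\mathbb R^p$ is bounded, and $W=X+U$, where $U\sim\text{Normal}(0,\Sigma_0)$ is independent of $(Y,X,Z)$. The matrix $\Sigma_0$ is positive definite and unknown. The support of $X$ is also unknown.

The regression parameters are $\mathcal B_0\in\mathbb R^q$ and a function $\theta_0(\cdot)$. Let $\rho(y,x,\mathcal B,\theta)=(\rho_1,\rho_2^{\rm T})^{\rm T}$ be entire in $x$, with $\rho_1$ scalar and $\rho_2$ of dimension $q$, and suppose that
$$
E[\rho\{Y,X,\mathcal B_0,\theta_0(Z)\}\mid X,Z]=0. \tag{2.1}
$$
Subscripts $\mathcal B,\theta,\gamma$ denote partial derivatives. For a criterion function $\mathcal L$ as in [13], we take $\rho=(\mathcal L_\theta,\mathcal L_{\mathcal B}^{\rm T})^{\rm T}$. Then (2.1) is the usual score identity for a correctly specified conditional likelihood or quasilikelihood.

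### 2.1. Corrected score estimation with unknown covariance

Write $\gamma=(\mathcal B,\Sigma)$, where symmetric matrices are identified with the vectors of their distinct entries. Fix $M\ge1$ and generate independent $\text{Normal}(0,I_p)$ vectors $e_{im}$, $m=1,\dots,M$. Let $O_i$ consist of $(Y_i,W_i,Z_i)$ and these vectors.

For $\omega=(t,\tau)\in\mathbb R^{p+1}$, put $H_\omega(x,z)=\exp(t^{\rm T}x+\tau z)$ and
$$
\mathcal R^\omega(O_i,\gamma,\theta)=\frac1M\sum_{m=1}^M{\rm Re}\{H_\omega(\widetilde W_{im},Z_i)\rho(Y_i,\widetilde W_{im},\mathcal B,\theta)\},
\qquad \widetilde W_{im}=W_i+\iota\Sigma^{1/2}e_{im},
$$
where $\iota=\sqrt{-1}$. The choice $\omega_0=0$ gives the corrected score of [13] at a trial covariance. Choose further points $\omega_1,\dots,\omega_J$, with $J\ge p(p+1)/2$. Stack $\mathcal R^{\omega_0},\dots,\mathcal R^{\omega_J}$ into a vector $\mathcal R$, and call its first coordinate $\mathcal R_1$. The estimator has three steps.

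1. *Preliminary covariance estimate.* Let $s_n=(\log n)^{1/4}$, $r_n=(\log n)^{-1/5}$ and
$$
\widetilde Q(u)=s_n^{-2}\log\Big\{n^{-2}\sum_{i}e^{s_nu^{\rm T}W_i}\sum_{i}e^{-s_nu^{\rm T}W_i}\Big\}.
$$
With $u_1,\dots,u_p$ the coordinate vectors, set $\widetilde\Sigma_{jk}=\{\widetilde Q(u_j+u_k)-\widetilde Q(u_j-u_k)\}/4$. Let $\Gamma_n$ consist of those $\gamma$ for which $\mathcal B$ lies in the parameter set $\mathbb B$, $\Sigma$ is positive semidefinite, and $\|\Sigma-\widetilde\Sigma\|\le r_n$ in operator norm.

2. *Smoothing.* Let $K_h(\cdot)=K(\cdot/h)/h$ and $G_i(z)=\{1,(Z_i-z)/h\}^{\rm T}$. Define $\widehat\theta(z,\gamma)$ as the first coordinate of the solution $\alpha\in\Theta\times[-1,1]$ of
$$
\sum_iK_h(Z_i-z)G_i(z)\mathcal R_1\{O_i,\gamma,\alpha^{\rm T}G_i(z)\}=0, \tag{2.2}
$$
where $\Theta$ is the interval in condition A3. Also put
$$
\widehat\lambda(z,\gamma)=\frac{\sum_iK_h(Z_i-z)\mathcal R_\theta\{O_i,\gamma,\widehat\theta(z,\gamma)\}}{\sum_iK_h(Z_i-z)\mathcal R_{1\theta}\{O_i,\gamma,\widehat\theta(z,\gamma)\}}.
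$$

3. *Minimum distance.* Split the sample into halves. Let $\widehat\theta_i(\gamma)$ and $\widehat\lambda_i(\gamma)$ be the estimates at $Z_i$ computed from the half that does not contain $i$. Define
$$
\widehat\psi_i(\gamma)=\mathcal R\{O_i,\gamma,\widehat\theta_i(\gamma)\}-\widehat\lambda_i(\gamma)\mathcal R_1\{O_i,\gamma,\widehat\theta_i(\gamma)\},
\qquad \widehat{\mathcal M}(\gamma)=n^{-1}\sum_i\widehat\psi_i(\gamma).
$$
Let $\widehat\gamma=(\widehat{\mathcal B},\widehat\Sigma)$ minimize the Euclidean norm $|\widehat{\mathcal M}(\gamma)|$ over $\Gamma_n$. Estimate $\theta_0(z)$ by the full-sample $\widehat\theta(z,\widehat\gamma)$.

These quantities exist with probability tending to one. Otherwise they may be defined arbitrarily.

### 2.2. Asymptotic properties

Gradients $\nabla$ are taken with respect to $x$. For a symmetric matrix $\Delta$, write $\partial_\Delta={\rm tr}(\Delta\nabla^2)$. Omitted arguments are the true ones.

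Call $(b,\Delta)$ a *confounding direction* if there is a function $\dot\theta$ such that, for almost every $z$,
$$
E\big[H(X)\{\rho_{\mathcal B}b+\rho_\theta\dot\theta(z)\}-\tfrac12\partial_\Delta\{H(X)\rho\}\mid Z=z\big]=0
\quad\text{for all }H\in C^2(\mathbb R^p). \tag{2.3}
$$
Call $\Delta$ *inert* if, for every $u\in\mathbb R^p$,
$$
E[\rho\{Y,X+\Delta u,\mathcal B_0,\theta_0(Z)\}\mid X,Z]=0.
$$
For example, in a regression on $X^{\rm T}\beta_0$, every $\Delta$ with $\Delta\beta_0=0$ is inert. Our rank condition allows such directions.

**Condition R.** In every confounding direction $(b,\Delta)$, the matrix $\Delta$ is inert.

Let $\overline{\mathcal R}(z,\gamma,\theta)=E\{\mathcal R(O,\gamma,\theta)\mid Z=z\}$. For $\Sigma$ near $\Sigma_0$, let $\theta(z,\gamma)$ be the zero of $\overline{\mathcal R}_1(z,\gamma,\cdot)$ in $\Theta$, and let $\lambda(z,\gamma)=\overline{\mathcal R}_\theta/\overline{\mathcal R}_{1\theta}$, evaluated at that zero. Define
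$$
\psi=\mathcal R-\lambda(Z,\gamma_0)\mathcal R_1,\qquad
\mathcal F={\rm var}(\psi),\qquad
\mathcal D=E\{\mathcal R_\gamma-\lambda(Z,\gamma_0)\mathcal R_{1\gamma}\}.
$$
Let $\mathcal C$ consist of the first $q$ rows of the Moore–Penrose inverse $\mathcal D^+$. Finally, put $\Omega(z)=f_Z(z)E(\rho_{1\theta}\mid Z=z)$ and $\phi_2=\int v^2K(v)\,dv$.

**Theorem 2.1.** *Assume (2.1), conditions A1–A4 of Appendix A, and Condition R. Let $h\propto n^{-c}$ with $1/5\le c\le1/3$. For Lebesgue almost every $(\omega_1,\dots,\omega_J)$,*
$$
n^{1/2}(\widehat{\mathcal B}-\mathcal B_0)=-\mathcal C\,n^{-1/2}\sum_{i=1}^n\psi(O_i)+o_p(1)
\Rightarrow\text{Normal}(0,\mathcal C\mathcal F\mathcal C^{\rm T}). \tag{2.4}
$$
*If only $\Delta=0$ is inert, the same statement holds for $\widehat\gamma$, with $\mathcal D^+$ in place of $\mathcal C$. In either case, at every interior point $z$ of the support of $Z$,*
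$$
\widehat\theta(z,\widehat\gamma)-\theta_0(z)=\frac{h^2}2\phi_2\theta_0^{(2)}(z)
-\frac1{n\Omega(z)}\sum_{i=1}^nK_h(Z_i-z)\mathcal R_1\{O_i,\gamma_0,\theta_0(Z_i)\}+o_p\{(nh)^{-1/2}\}. \tag{2.5}
$$

The points $\omega_j$ may therefore be drawn once from any density, independently of the data. The leading terms in (2.5) are those obtained in [13] for known $\Sigma_0$.

The next result is our tool for checking Condition R. Let $\mathcal X_z$ be the support of $X$ given $Z=z$.

**Theorem 2.2.** *Assume (2.1) and A1–A4. Suppose that, for some coordinate $\rho^*$ of $\rho$ and almost every $z$, the function $A(x,z)=E(\nabla\rho^*\mid X=x,Z=z)$ is continuous on $\mathcal X_z$. Let $(b,\Delta)$ be a confounding direction. Then, for almost every $z$, every $f\in C^2(\mathbb R^p)$, and every maximizer or minimizer $x^*$ of $f$ over $\mathcal X_z$,*
$$
A(x^*,z)^{\rm T}\Delta\nabla f(x^*)=0. \tag{2.6}
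$$
*In particular, if $p=1$ and, with positive probability, $A(\cdot,Z)$ is nonzero at the smallest or the largest point of $\mathcal X_Z$, then Condition R holds.*

Equation (2.6) says that the vector field $\Delta A$ is tangent to the support, in the sense of Bony ([5]). No density for $X$ is needed.

**Remark 2.1.** The covariance in (2.4) can be estimated without knowing which directions are inert. Form the sample versions of $\mathcal F$ and $\mathcal D$ at $\widehat\gamma$, $\widehat\theta_i(\widehat\gamma)$ and $\widehat\lambda_i(\widehat\gamma)$. Before inverting $\widehat{\mathcal D}$, set its singular values below $r_n^{1/2}$ to zero. Consistency is proved in Appendix B.

**Remark 2.2.** If $\Sigma_0$ is known, one may delete $\Sigma$ from $\gamma$ and take $J=0$. Our proof then needs no Condition R, and (2.4) reduces to the limit in Theorem 2.1 of [13].

**Remark 2.3.** The theory in [13] requires unbiasedness only given $Z$. This is insufficient when $\Sigma_0$ is unknown. Take the least squares criterion, $\Sigma_0=1$ and $Y=X+\epsilon$, where $X$ is uniform on $[-1,1]$, $\epsilon$ is standard normal, and $X,\epsilon,Z$ are independent. For $k\ge2$, let $\xi$ be an independent, finitely supported variable whose first $2k-1$ moments are standard normal.

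Keep $Y$, and replace the covariate by $X+\delta^{1/2}\xi$ and the error variance by $1-\delta$. The slope becomes $1/(1+3\delta)$. By Mehler's formula and Cramér's bound $|{\rm He}_j(x)|\le C(j!)^{1/2}e^{x^2/4}$ for Hermite polynomials, the chi-squared divergence between the new and old laws of $W-X$ is
$$
\sum_{j\ge2k}\delta^j\{E\,{\rm He}_j(\xi)\}^2/j!=O(\delta^{2k}).
$$
For $\delta=n^{-1/k}$, the two samples are asymptotically indistinguishable. Since $k$ is arbitrary, no polynomial rate holds uniformly over such alternatives.

**Remark 2.4.** Some restriction on the error law is also needed. Let $Y=\xi_1$ and $W=\xi_1+\xi_2+U$, where $\xi_1,\xi_2$ are bounded, centered, nondegenerate, independent and identically distributed. Taking $X=\xi_1+\xi_2$ gives $E(Y\mid X)=X/2$. Taking $X=\xi_1$, with nonnormal error $\xi_2+U$, gives $E(Y\mid X)=X$.

## 3. Special case: Regression models

Suppose that $E(Y\mid X,Z)=\mu\{X,\mathcal B_0,\theta_0(Z)\}$, and write $\mu_z(x)=\mu\{x,\mathcal B_0,\theta_0(z)\}$. Let $a(x,\mathcal B,\theta)$ be a vector of weights whose first coordinate $a_1$ never vanishes for real $x$. Throughout this section, $a$ and $\mu$ are smooth for real arguments and real analytic in $x$, and the function $\rho$ formed from them satisfies A1–A4. Proofs are in Appendices C and D.

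### 3.1. Models with a variance function

Let $\mathcal B=(\beta,\varphi)$, where $\mu$ does not involve the unknown dispersion $\varphi$. Suppose that ${\rm var}(Y\mid X,Z)=\varphi_0V(\mu)$ for a known smooth function $V$, and take
$$
\rho=\big(a^{\rm T}(y-\mu),\ (y-\mu)^2-\varphi V(\mu)\big)^{\rm T}.
$$

**Theorem 3.1.** *Suppose that, for almost every $z$, the set $\mathcal X_z$ has positive Lebesgue measure and neither $V(\mu_z)$ nor $2+\varphi_0V''(\mu_z)$ vanishes on it. Then Condition R holds.*

The theorem covers the normal, Poisson and gamma variance functions $1$, $\mu$ and $\mu^2$, with positive means in the last two cases. It holds in every dimension and imposes no shape restriction on the mean. It excludes binary responses, for which $2+\varphi_0V''=0$.

### 3.2. Models that specify only the mean

Now take
$$
\rho=a(x,\mathcal B,\theta)\{y-\mu(x,\mathcal B,\theta)\}. \tag{3.1}
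$$

**Theorem 3.2.** *Let $\mu_z=\ell\circ\eta_z$, where $\ell$ is smooth with nonvanishing derivative and $\eta_z$ is real analytic. Suppose that, for almost every $z$, one of the following holds:*

*(i) $\eta_z$ is affine;*

*(ii) $\eta_z$ is convex or concave, and $\mathcal X_z$ has positive Lebesgue measure.*

*Then Condition R holds.*

Part (i) covers generalized partially linear models, including discrete $X$ and zero slopes. Logistic regression is brought within A2 by reweighting its score, an idea of Huang and Wang ([10]). With predictor $\eta$, use
$$
\rho=(1,\eta_{\mathcal B}^{\rm T})^{\rm T}\{ye^{-\eta/2}-(1-y)e^{\eta/2}\},
$$
which has the form (3.1). For $\eta=x^{\rm T}\beta+\theta$, condition A2 holds for every $\Sigma_0$. For $\eta=\beta_1x+\beta_2x^2+\theta$, it holds if $4|\beta_2|\Sigma_0<1$ on $\mathbb B$.

### 3.3. Necessity of the rank condition

Consider (3.1) in the model that restricts only the conditional mean. Let
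$$
\mathcal S=\{u:\ u^{\rm T}\nabla\mu_z\equiv0\text{ for almost every }z\},
$$
and let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$, held fixed at the true law. Thus $\Sigma\Pi$ omits the directions along which the regression is constant.

By a *submodel* we mean a family of laws $P_s$ in this model with parameters $\mathcal B_0+sb$, $\theta_0+s\dot\theta$ and $\Sigma_0+s\Delta$, where $\dot\theta$ is smooth. We require the likelihood ratio of $(Y,X,Z)$ to be $1+sk+O(s^2)$ uniformly, with $k$ bounded. An estimator is *regular* if its root-$n$ error under $P_{s/\sqrt n}$ has a limit law that depends on neither $s$ nor the submodel.

**Theorem 3.3.** *Let $Y$ be bounded and let ${\rm var}(Y\mid X,Z)$ be bounded away from zero. Suppose that, given $Z$, the covariate $X$ has a Lebesgue density and the law of $(Y,X)$ has the same null sets as the product of its marginals. Then a regular estimator of $(\mathcal B,\Sigma\Pi)$ exists if and only if Condition R holds. In that case $(\widehat{\mathcal B},\widehat\Sigma\Pi)$, constructed as in Theorem 2.1, is regular. If a confounding direction has $b\ne0$, then $\mathcal B$ itself has no regular estimator.*

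Failure does occur. Let $Y$ be binary with mean $\mathcal B\cos X+\theta$, where $\mathcal B_0=1/4$ and $\theta_0=1/2$. Let $X$ be uniform on $[0,\pi]$ and independent of $Z$. Integration by parts in (C.1) below shows that $(b,\Delta)=(\mathcal B_0/2,1)$ is confounding. As Theorem 2.2 requires, the regression is flat at both ends of the support.

## 4. Discussion

For bounded covariates and normal errors, corrected scores can often supply their own error covariance. The added computation consists of $J$ exponentially weighted copies of the original equations and a finite-dimensional minimization.

Our results have limits. Besides (2.1) and Condition R, we impose explicit growth, moment and uniqueness conditions that are not listed in [13]. Expansion (2.5) is of first order only. The limits are taken at a fixed law, and the variance may be large near a law at which Condition R fails. The preliminary estimate $\widetilde\Sigma$ converges slowly, although it does not enter the limit distribution. We make no claim of semiparametric efficiency and have not studied finite-sample behavior.

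## Appendix A: Conditions and assumptions

**A1.** The variable $Z$ has a continuous positive density $f_Z$ on a compact interval $\mathcal Z$, the covariate $X$ is bounded, and $\Sigma_0$ is positive definite. The point $\mathcal B_0$ is interior to a known compact convex set $\mathbb B$. The kernel $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere.

**A2.** The function $\rho$ is real for real $x$. Together with its derivatives in $(\mathcal B,\theta)$ up to order two, it is continuous in $(x,\mathcal B,\theta)$ and entire in $x\in\mathbb C^p$. For $\mathcal B\in\mathbb B$ and $\theta$ in any bounded interval, these functions are bounded by $D(y)\exp(\kappa|x|^2)$, where $8\kappa\|\Sigma_0\|<1$ and $E\{D(Y)^4\mid X,Z\}$ is bounded.

**A3.** For each $(z,\mathcal B)\in\mathcal Z\times\mathbb B$, the map $\theta\mapsto E\{\rho_1(Y,X,\mathcal B,\theta)\mid Z=z\}$ has exactly one zero $\theta(z,\mathcal B)$. This zero is interior to a known compact interval $\Theta$, and the derivative there is negative. The map $\mathcal B\mapsto E[\rho_2\{Y,X,\mathcal B,\theta(Z,\mathcal B)\}]$ vanishes on $\mathbb B$ only at $\mathcal B_0$, where its Jacobian $\mathcal V$ is nonsingular. We take $\theta_0=\theta(\cdot,\mathcal B_0)$.

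**A4.** For each $\omega$, the function $E\{\mathcal R^\omega(O,\gamma,\theta)\mid Z=z\}$ is twice continuously differentiable in $(z,\gamma,\theta)$ for $\Sigma$ near $\Sigma_0$.

Condition A3 concerns only the problem without measurement error. Given A2, condition A4 holds if the conditional density of $(Y,X)$ with respect to some fixed measure is $C^2$ in $z$, and it and its two derivatives are dominated by a function against which $D$ is integrable.

## Appendix B: Proof of Theorem 2.1

We write $C$ and $c_0$ for positive constants. Choose $\kappa_1>\kappa$ and $\varepsilon_0>0$ so that $\varepsilon_0$ is below the least eigenvalue of $\Sigma_0$ and $8\kappa_1\bar\sigma<1$, where $\bar\sigma=\|\Sigma_0\|+\varepsilon_0$. Put
$$
\Gamma=\mathbb B\times\{\Sigma:\|\Sigma-\Sigma_0\|\le\varepsilon_0\},\qquad\Theta^+=\Theta+[-1,1].
$$
By A2, Cauchy's estimates and the smoothness of $\Sigma^{1/2}$, the function $\mathcal R$ and its first two derivatives in $(\gamma,\theta)$ are bounded on $\Gamma\times\Theta^+$ by
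$$
D^*=CD(Y)\sum_{m=1}^M\exp\{\kappa_1(|U|^2+\bar\sigma|e_m|^2)\}.
$$
The moment $E(D^{*4}\mid X,Z)$ is bounded. This justifies the differentiations under expectations below.

**Step 1: The mean at a trial covariance.** Let $F$ be entire with $|F(x)|\le Ce^{\kappa_1|x|^2}$. For $\|\Sigma-\Sigma_0\|\le\varepsilon_0$, put $\Delta=\Sigma-\Sigma_0$ and $\zeta=U+\iota\Sigma^{1/2}e$. We claim that
$$
EF(x+\zeta)=\sum_{k\ge0}\frac{(-1/2)^k}{k!}\,\partial_\Delta^kF(x). \tag{B.1}
$$
Since $E\exp(s^{\rm T}\zeta)=\exp(-s^{\rm T}\Delta s/2)$, comparison of coefficients proves (B.1) for polynomials. By Cauchy's estimate on a circle of radius $\sqrt2$, the homogeneous Taylor term of degree $k$ in $F(x+\zeta)$ is at most $C2^{-k/2}\exp(2\kappa_1|x|^2+4\kappa_1|\zeta|^2)$ in modulus. These bounds have summable expectations, so (B.1) follows.

Conditionally on $(X,Z)$, apply (B.1) at $x=X$ to $F(x)=H_\omega(x,Z)E\{\rho(Y,x,\mathcal B,\theta)\mid X,Z\}$. This gives three facts about $E(\mathcal R^\omega\mid X,Z)$.

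(a) At $\Sigma=\Sigma_0$, it equals $H_\omega(X,Z)E\{\rho(Y,X,\mathcal B,\theta)\mid X,Z\}$.

(b) Its derivative at $\Sigma_0$ in direction $\Delta$ is $-\frac12E\{\partial_\Delta(H_\omega\rho)\mid X,Z\}$.

(c) It vanishes at $\{\mathcal B_0,\Sigma_0+\Delta,\theta_0(Z)\}$ if $\Delta$ is inert and $\|\Delta\|\le\varepsilon_0$.

For (c), continuity shows that almost surely $F$ vanishes on all of $X+{\rm range}(\Delta)$. The operator $\partial_\Delta$ differentiates only along ${\rm range}(\Delta)$, so every term in (B.1) is zero.

Now use (a), A3, A4, compactness and the implicit function theorem. After reducing $\varepsilon_0$, the function $\overline{\mathcal R}_1(z,\gamma,\cdot)$ has exactly one zero $\theta(z,\gamma)$ in $\Theta^+$ for every $(z,\gamma)\in\mathcal Z\times\Gamma$. This zero is interior to $\Theta$ and is $C^2$ in $(z,\gamma)$, and $\overline{\mathcal R}_{1\theta}\le-c_0$ there. Consequently,
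$$
\{\theta-\theta(z,\gamma)\}\overline{\mathcal R}_1(z,\gamma,\theta)<0\quad\text{for all other }\theta\in\Theta^+. \tag{B.2}
$$

**Step 2: The null space of $\mathcal D$.** Let $\mathcal M^\omega(\gamma)=E\mathcal R^\omega\{O,\gamma,\theta(Z,\gamma)\}$, and let $\mathcal M$ be the stacked vector. Since $\theta_\gamma=-\overline{\mathcal R}_{1\gamma}/\overline{\mathcal R}_{1\theta}$, the derivative of $\mathcal M$ at $\gamma_0$ is $\mathcal D$. By (a) and (b), the derivative of $\mathcal M^\omega$ is
$$
\mathcal D^\omega(b,\Delta)=E\big[H_\omega\{\rho_{\mathcal B}b+\rho_\theta\dot\theta(Z)\}-\tfrac12\partial_\Delta(H_\omega\rho)\big],
\qquad\dot\theta(z)=\theta_\gamma(z,\gamma_0)(b,\Delta).
$$
It is analytic in $\omega$ because $(X,Z)$ is bounded.

The space $\mathcal N=\bigcap_\omega\ker\mathcal D^\omega$ is exactly the set of confounding directions. In one direction, the first coordinate of (2.3) with $H=1$ forces $\dot\theta$ to be the function just displayed, so (2.3) implies $\mathcal D^\omega(b,\Delta)=0$. Conversely, differentiation at $\omega=0$ shows that the left side of (2.3), for a monomial $H$, is orthogonal to every polynomial in $Z$. It therefore vanishes for almost every $z$, simultaneously for all monomials. Polynomial approximation in $C^2$ on a ball gives (2.3).

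If $\Delta$ is inert, (c) shows that $(0,\Delta)\in\mathcal N$. Also, $\mathcal D^0(b,0)=(0,\mathcal Vb)$ vanishes only for $b=0$. Condition R therefore gives
$$
\mathcal N=\{(0,\Delta):\Delta\text{ inert}\}.
$$
Using (c) again, we obtain
$$
\theta(\cdot,\gamma)=\theta_0\quad\text{and}\quad\mathcal M(\gamma)=0\qquad\text{for }\gamma\in(\gamma_0+\mathcal N)\cap\Gamma. \tag{B.3}
$$

The space $\ker\mathcal D^0$ has dimension at most $p(p+1)/2$. If $\bigcap_{j\le k}\ker\mathcal D^{\omega_j}$ contains a vector $u\notin\mathcal N$, then $\omega\mapsto\mathcal D^\omega u$ is a nonzero analytic function. Almost every $\omega_{k+1}$ therefore lowers the dimension of the intersection. By induction and Fubini's theorem, $\ker\mathcal D=\mathcal N$ for almost every $(\omega_1,\dots,\omega_J)$. Fix such a choice.

**Step 3: The preliminary estimate.** For fixed $u$, boundedness of $X$ gives
$$
Ee^{s_nu^{\rm T}W}=\exp\{s_n^2u^{\rm T}\Sigma_0u/2+O(s_n)\}.
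$$
The corresponding sample mean, divided by its expectation, has variance at most $n^{-1}\exp\{O(s_n^2)\}\to0$. Hence $\|\widetilde\Sigma-\Sigma_0\|=O_p(s_n^{-1})=o_p(r_n)$. With probability tending to one,
$$
\mathbb B\times\{\|\Sigma-\Sigma_0\|\le r_n/2\}\subset\Gamma_n\subset\mathbb B\times\{\|\Sigma-\Sigma_0\|\le2r_n\}\subset\Gamma. \tag{B.4}
$$

**Step 4: The smoothers.** This step applies to the full sample and to either half. Put $d_n=\{\log n/(nh)\}^{1/2}$ and $a_n=h^2+d_n$.

Consider averages of $K_h(Z_i-z)F\{O_i,u,(Z_i-z)/h\}$, where $u$ ranges over a compact Euclidean set. Suppose that $F$ is bounded by $CD^*$ and is Lipschitz in its last two arguments with constant $CD^*$. Then these averages are within $O_p(d_n)$ of their means, uniformly in $(z,u)$.

To see this, truncate at $D^*\le n^{3/10}$. By the fourth moment bound, truncation changes the sample with probability $O(n^{-1/5})$ and the means by $O(n^{-9/10})$. The truncated summands have variance $O(h^{-1})$, size $O(n^{3/10}h^{-1})$ and Lipschitz constant $O(n)$. Since $n^{3/10}d_n\to0$, Bernstein's inequality on a grid of mesh $n^{-2}$ proves the assertion.

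Let $S_n(z,\gamma,\alpha)$ be the average corresponding to (2.2). Uniformly in all arguments,
$$
S_n=f_Z(z)\int_IK(v)(1,v)^{\rm T}\overline{\mathcal R}_1(z,\gamma,\alpha_0+\alpha_1v)\,dv+o_p(1),
$$
and likewise for its first derivatives in $(\gamma,\alpha)$. Here $I=\{v\in[-1,1]:z+hv\in\mathcal Z\}$, which contains $[0,1]$ or $[-1,0]$ for large $n$.

Put $\alpha^\circ=\{\theta(z,\gamma),0\}^{\rm T}$ and fix a small $\delta>0$. By (B.2), the bound on $\overline{\mathcal R}_{1\theta}$ and compactness, the following hold for all $(z,\gamma)$ with probability tending to one:

- $(\alpha-\alpha^\circ)^{\rm T}S_n<0$ whenever $|\alpha-\alpha^\circ|\ge\delta$;
- the symmetric matrix $\partial S_n/\partial\alpha$ is at most $-c_0I_2$ whenever $|\alpha-\alpha^\circ|\le\delta$.

On this ball, $S_n$ is the gradient of a strongly concave function and points inward at the boundary. Thus (2.2) has exactly one solution $\widehat\alpha$. By the implicit function theorem, $\widehat\alpha$ is Lipschitz in $\gamma$ with a fixed constant.

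Let $\alpha^*=\{\theta(z,\gamma),h\,\partial_z\theta(z,\gamma)\}^{\rm T}$. Taylor's theorem gives $ES_n(z,\gamma,\alpha^*)=O(h^2)$, and strong concavity gives $|\widehat\alpha-\alpha^*|\le C|S_n(z,\gamma,\alpha^*)|$. Applying the uniform bound also to the two sums in $\widehat\lambda$, we find
$$
\sup_{z,\gamma}|\widehat\theta-\theta|=O_p(a_n),\qquad
\sup_{z,\gamma}|\widehat\lambda-\lambda|=O_p(h+a_n). \tag{B.5}
$$
With probability tending to one, the kernel averages of $D^*$ are uniformly bounded. Hence $\widehat\lambda$ is also bounded and Lipschitz in $\gamma$ with fixed constants.

**Step 5: The parametric part.** We use the following maximal inequality for the empirical process $\mathbb G_n$ ([21], Example 19.7 and Corollary 19.35). If $|F_\gamma-F_{\gamma'}|\le L|\gamma-\gamma'|$ on $\Gamma$, then
$$
E\sup_{|\gamma-\gamma_0|\le\delta}|\mathbb G_n(F_\gamma-F_{\gamma_0})|\le C\delta(EL^2)^{1/2}. \tag{B.6}
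$$

Condition on the half sample used for smoothing. The mean of $\widehat\psi_i(\gamma)$ given $Z_i=z$ is
$$
\overline{\mathcal R}\{z,\gamma,\theta(z,\gamma)\}+(\lambda-\widehat\lambda)\overline{\mathcal R}_{1\theta}\,(\widehat\theta-\theta)+O(|\widehat\theta-\theta|^2).
$$
By (B.5), its integral over $z$ differs from $\mathcal M(\gamma)$ by $O_p\{a_n(h+a_n)\}=o_p(n^{-1/2})$, uniformly in $\gamma$. Moreover, $\widehat\psi_i$ has Lipschitz constant $CD^*$, and $\widehat\psi_i(\gamma_0)-\psi(O_i)$ has conditional second moment $o_p(1)$.

Apply (B.6) and Chebyshev's inequality to each half. This gives $\sup_\Gamma|\widehat{\mathcal M}-\mathcal M|=O_p(n^{-1/2})$. It also gives, for every random sequence $\gamma_n\to_p\gamma_0$,
$$
\widehat{\mathcal M}(\gamma_n)=\mathcal M(\gamma_n)+T_n+o_p(n^{-1/2}),\qquad T_n=n^{-1}\sum_i\psi(O_i). \tag{B.7}
$$

By (B.4), we may compare $\widehat\gamma$ with $\gamma_0$, so $\mathcal M(\widehat\gamma)=O_p(n^{-1/2})$. We also have $\widehat\Sigma\to_p\Sigma_0$. Thus $\mathcal M(\widehat{\mathcal B},\Sigma_0)\to_p0$, and A3 gives $\widehat{\mathcal B}\to_p\mathcal B_0$.

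Write $\widehat\gamma-\gamma_0=\nu+\xi$, with $\nu\in\mathcal N$ and $\xi\perp\mathcal N$. Although $\nu$ may tend to zero slowly, (B.3) gives $\mathcal M(\gamma_0+\nu)=0$ exactly. Expansion about this point yields
$$
\mathcal M(\widehat\gamma)=\mathcal D\xi+o_p(|\xi|).
$$
Since $\mathcal D$ is injective on $\mathcal N^\perp$, it follows that $\xi=O_p(n^{-1/2})$.

The point $\gamma_0-\mathcal D^+T_n$ lies in $\Gamma_n$ with probability tending to one. Comparing $\widehat\gamma$ with it and using (B.7), we obtain
$$
|\mathcal D\xi+T_n|^2\le|(I-\mathcal D\mathcal D^+)T_n|^2+o_p(n^{-1}).
$$
The left side equals $|\mathcal D(\xi+\mathcal D^+T_n)|^2+|(I-\mathcal D\mathcal D^+)T_n|^2$. Therefore
$$
\xi=-\mathcal D^+T_n+o_p(n^{-1/2}). \tag{B.8}
$$
The first $q$ coordinates of $\nu$ are zero, so the central limit theorem gives (2.4). If only $\Delta=0$ is inert, then $\nu=0$, and (B.8) gives the assertion about $\widehat\gamma$.

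**Step 6: The nonparametric part.** Put $\gamma^*=\gamma_0+\nu$. By Lipschitz continuity, $\widehat\theta(z,\widehat\gamma)-\widehat\theta(z,\gamma^*)=O_p(n^{-1/2})$. By (B.3), $\alpha^*=\{\theta_0(z),h\theta_0'(z)\}^{\rm T}$ for every $\gamma\in(\gamma_0+\mathcal N)\cap\Gamma$. Uniformly over shrinking neighborhoods of $\gamma_0$ in this set,
$$
ES_n(z,\gamma,\alpha^*)=-\tfrac12h^2\theta_0^{(2)}(z)\Omega(z)(\phi_2,0)^{\rm T}+o(h^2).
$$
Apply (B.6) with $L=CK_h(Z-z)D^*$. The values of $S_n-ES_n$ at $(\gamma^*,\alpha^*)$ and $(\gamma_0,\alpha^*)$ then differ by $o_p\{(nh)^{-1/2}\}$. By Chebyshev's inequality, the latter value equals
$$
n^{-1}\sum_iK_h(Z_i-z)G_i(z)\mathcal R_1\{O_i,\gamma_0,\theta_0(Z_i)\}+O_p\{h^2(nh)^{-1/2}\}.
$$
Between $\alpha^*$ and $\widehat\alpha$, the Jacobian $\partial S_n/\partial\alpha$ converges uniformly in probability to $\Omega(z)\,{\rm diag}(1,\phi_2)$. Since $h^2=O\{(nh)^{-1/2}\}$, solving the linearized equation proves (2.5).

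**Step 7: Remark 2.1.** We have $\widehat\gamma-\gamma_0=O_p(r_n)$. The Lipschitz bounds and (B.5) give $\widehat{\mathcal F}\to_p\mathcal F$ and $\widehat{\mathcal D}-\mathcal D=O_p(r_n)$. The thresholded matrix therefore converges to $\mathcal D$, and it has the same rank with probability tending to one. The Moore–Penrose inverse is continuous on matrices of fixed rank, which proves consistency. ∎

## Appendix C: Proofs of Theorems 2.2, 3.1 and 3.2

Fix a confounding direction $(b,\Delta)$ and a value $z$ at which (2.3) and the relevant hypotheses hold. Write $E_z$ for expectation given $Z=z$.

**Proof of Theorem 2.2.** Expand $\partial_\Delta(H\rho^*)$ in (2.3). By (2.1), the term $\rho^*\partial_\Delta H$ has mean zero. Hence
$$
E_z\{A(X,z)^{\rm T}\Delta\nabla H(X)\}=E_z\{H(X)g(X)\},
$$
where $g(X)=E_z\{\rho^*_{\mathcal B}b+\rho^*_\theta\dot\theta(z)-\frac12\partial_\Delta\rho^*\mid X\}$ is bounded by A2.

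Let $x^*$ maximize $f$ over $\mathcal X_z$. It is then the unique maximizer of $f_*(x)=f(x)-|x-x^*|^2$. Take $H=e^{rf_*}$, divide by $rE_zH(X)$, and let $r\to\infty$. The right side tends to zero. Because $x^*$ is in the support, the law of $X$ reweighted by $H$ converges weakly to the point mass at $x^*$. The left side therefore tends to $A(x^*,z)^{\rm T}\Delta\nabla f(x^*)$. For minimizers, replace $f$ by $-f$.

In the final assertion, the choice $f(x)=x$ gives $\Delta=0$. ∎

For the regression models, write $\mu=\mu_z$ and $\dot\mu=\mu_{\mathcal B}^{\rm T}b+\mu_\theta\dot\theta(z)$. Using $H/a_1$ in the first coordinate of (2.3) gives
$$
E_z\{H(\tfrac12\partial_\Delta\mu-\dot\mu)+\nabla H^{\rm T}\Delta\nabla\mu\}=0\quad\text{for all }H\in C^2(\mathbb R^p). \tag{C.1}
$$
For (3.1), this is equivalent to (2.3). Theorem 2.2 applies with $A=-a_1\nabla\mu$.

Let $\eta=\mu$ in Theorem 3.1 and $\eta=\eta_z$ in Theorem 3.2. Put
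$$
v=\Delta\nabla\eta,\qquad Q=\nabla\eta^{\rm T}\Delta\nabla\eta,\qquad\text{so that }\ \nabla Q=2(\nabla^2\eta)v.
$$
In both cases, (2.6) says that
$$
v^{\rm T}\nabla f=0\quad\text{at every maximizer or minimizer over }\mathcal X_z\text{ of any }f\in C^2(\mathbb R^p). \tag{C.2}
$$

**Lemma C.1.** *If $(\nabla^2\eta)v=0$ on $\mathcal X_z$, then $v=0$ on $\mathcal X_z$.*

*Proof.* Take $f(x)=x^{\rm T}v(x)$. On $\mathcal X_z$,
$$
v^{\rm T}\nabla f=|v|^2+x^{\rm T}\Delta(\nabla^2\eta)v=|v|^2.
$$
By (C.2), $v$ vanishes at the maximizers and minimizers of $f$, and hence so does $f$. Thus $f=0$ throughout $\mathcal X_z$. Every point of $\mathcal X_z$ is then a maximizer, so $v=0$ there. ∎

**Proof of Theorem 3.1.** Let $\dot\varphi$ be the last coordinate of $b$. For $\epsilon=(Y-\mu)^2-\varphi_0V(\mu)$, we have
$$
E_z(\nabla\epsilon\mid X)=-\varphi_0V'\nabla\mu,\qquad
E_z(\partial_\Delta\epsilon\mid X)=(2-\varphi_0V'')Q-\varphi_0V'\partial_\Delta\mu.
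$$
The last coordinate of (2.3) therefore reads
$$
E_z\big[H\{-\dot\varphi V+\varphi_0V'(\tfrac12\partial_\Delta\mu-\dot\mu)-Q+\tfrac12\varphi_0V''Q\}+\varphi_0V'\nabla H^{\rm T}v\big]=0.
$$
Subtract (C.1) with test function $\varphi_0V'(\mu)H$. The result is
$$
E_z\big[H\{\dot\varphi V+(1+\tfrac12\varphi_0V'')Q\}\big]=0\quad\text{for every }H.
$$
By continuity,
$$
(1+\tfrac12\varphi_0V'')Q=-\dot\varphi V\quad\text{on }\mathcal X_z.
$$
By (C.2) with $f=\mu$, the function $Q$ vanishes at a maximizer of $\mu$. Hence $\dot\varphi=0$, and $Q=0$ throughout $\mathcal X_z$.

This set has positive measure and $Q$ is analytic, so $Q\equiv0$ on $\mathbb R^p$. Differentiation gives $(\nabla^2\mu)v\equiv0$. Lemma C.1 and analyticity now give $v\equiv0$. Thus $\mu_z(x+\Delta u)=\mu_z(x)$ for all $x,u$ and almost every $z$, and $\Delta$ is inert. ∎

**Proof of Theorem 3.2.** Changing the sign of $\eta$ if necessary, assume that it is convex. Then
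$$
v^{\rm T}\nabla Q=2v^{\rm T}(\nabla^2\eta)v\ge0,\qquad v^{\rm T}\nabla\eta=Q.
$$
Let $\delta>0$. By (C.2), $Q\le0$ at a maximizer of $Q+\delta\eta$, and $Q\ge0$ at a minimizer of $Q-\delta\eta$. Consequently,
$$
\max_{\mathcal X_z}|Q|\le\delta\Big(\max_{\mathcal X_z}\eta-\min_{\mathcal X_z}\eta\Big).
$$
Letting $\delta\to0$ gives $Q=0$ on $\mathcal X_z$.

Every point of $\mathcal X_z$ now maximizes $Q$, so (C.2) gives $v^{\rm T}(\nabla^2\eta)v=0$ there. The Hessian is positive semidefinite, and hence $(\nabla^2\eta)v=0$ on $\mathcal X_z$. By Lemma C.1, $v=0$ on $\mathcal X_z$. In case (i), $v$ is constant. In case (ii), it is analytic and vanishes on a set of positive measure. In both cases $v\equiv0$, and $\Delta$ is inert. ∎

## Appendix D: Proof of Theorem 3.3

By analyticity, $\Delta$ is inert exactly when its range lies in $\mathcal S$, that is, when $\Delta\Pi=0$. Each submodel is differentiable in quadratic mean for $(Y,X,Z,U)$. It is therefore differentiable in quadratic mean for the observed data, and its score $S$ is the conditional expectation of the complete-data score ([2], Proposition A.5.5).

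**Sufficiency.** Fact (a) of Appendix B applies under $P_s$. Thus $\mathcal R-\lambda(Z,\gamma_0)\mathcal R_1$, evaluated at the parameters of $P_s$, has mean zero under $P_s$. Differentiate this identity at $s=0$. The term in $\dot\theta$ vanishes by the definition of $\lambda$, which leaves
$$
E(\psi S)=-\mathcal D(b,\Delta).
$$
By (B.8) and Le Cam's third lemma, the limit law of $n^{1/2}\xi$ under $P_{s/\sqrt n}$ is shifted by $s\mathcal D^+\mathcal D(b,\Delta)$. The linear map $(b,\Delta)\mapsto(b,\Delta\Pi)$ vanishes on $\mathcal N=\ker\mathcal D$. The shift for $(\widehat{\mathcal B},\widehat\Sigma\Pi)$ is therefore $s(b,\Delta\Pi)$, which proves regularity.

**Necessity.** Let $(b,\Delta)$ be confounding, with its continuous function $\dot\theta$ from Step 2. We construct submodels in this direction with arbitrarily small information.

Put $\sigma^2={\rm var}(Y\mid X,Z)$. Let $\mathcal K$ be the space of bounded functions $k(Y,X,Z)$ such that $Ek=0$ and $E\{k(Y-\mu)\mid X,Z\}=0$. For $k\in\mathcal K$, put $k_0=E(k\mid X,Z)$. Let $\mu^{(s)}$ be the mean function at $(\mathcal B_0+sb,\theta_0+s\dot\theta)$. For small $s$,
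$$
(1+sk_0)\{1+s(k-k_0)+(\mu^{(s)}-\mu)(Y-\mu)/\sigma^2\}
$$
is a likelihood ratio under which the conditional mean is exactly $\mu^{(s)}$. Combine it with the $\text{Normal}(0,\Sigma_0+s\Delta)$ error density $g_s$. The observed score is $S_0+E(k\mid Y,W,Z)$, where
$$
S_0=E\{\dot\mu(Y-\mu)/\sigma^2+\partial_s\log g_s(U)|_{s=0}\mid Y,W,Z\}.
$$
We claim that $S_0$ lies in the $L^2$ closure of $\{E(k\mid Y,W,Z):k\in\mathcal K\}$.

Let $\chi(Y,W,Z)$ be square integrable, centered and orthogonal to this space. Define
$$
\Psi(y,x,z)=\int\chi(y,w,z)g_0(w-x)\,dw.
$$
Because $X$ is bounded, the density of $W$ given $(Y,Z)$ is at least $c_0g_0(w)e^{-C|w|}$. For complex $x$ in a bounded set, $|g_0(w-x)|\le Cg_0(w)e^{C|w|}$. By the Cauchy–Schwarz inequality, $\Psi$ is entire in $x$ for almost every $(y,z)$. On bounded sets, it and its first two derivatives are bounded by $C\{E(\chi^2\mid Y=y,Z=z)\}^{1/2}$.

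For any bounded $k'$, the function
$$
k'-Ek'-E\{k'(Y-\mu)\mid X,Z\}(Y-\mu)/\sigma^2
$$
belongs to $\mathcal K$. Orthogonality to all these functions gives
$$
\Psi(Y,X,Z)=H(X,Z)(Y-\mu)\quad\text{almost surely},
$$
where $H=E\{\Psi(Y-\mu)\mid X,Z\}/\sigma^2$.

Fix $z$ outside a null set. By the assumption on null sets, for almost every $y$ this identity holds for almost every $x$, under the respective conditional marginals. Choose two distinct such values $y_1,y_2$, which is possible because $\sigma^2>0$. Then
$$
\{\Psi(y_1,\cdot,z)-\Psi(y_2,\cdot,z)\}/(y_1-y_2)
$$
is an entire version of $H(\cdot,z)$. Since $X$ has a conditional density, analyticity extends the identity to all real $x$, for almost every $y$.

The heat equation $\partial_sg_s=\frac12\partial_\Delta g_s$ now gives
$$
E_z(\chi S_0)=E_z\{\Psi\dot\mu(Y-\mu)/\sigma^2+\tfrac12\partial_\Delta\Psi\}
=E_z\{H\dot\mu-\nabla H^{\rm T}\Delta\nabla\mu-\tfrac12H\partial_\Delta\mu\}.
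$$
This is zero by (C.1). Hence $E(\chi S_0)=0$, and the claim follows.

We can therefore choose $k$ so that the information $ES^2$ is arbitrarily small. Replacing $\dot\theta$ by a uniformly close polynomial changes the score arbitrarily little and gives a submodel in the stated sense. If its information is zero, add a small centered function of $Z$ to $k$ to make it positive.

Suppose that a coordinate of $(b,\Delta\Pi)$ equals $d\ne0$. By Hájek's convolution theorem ([21], Theorem 8.8), the limit law of any regular estimator of the corresponding parameter has $\text{Normal}(0,d^2/ES^2)$ as a convolution factor. This variance is arbitrarily large, so the limit law would give zero mass to every bounded interval, a contradiction. If Condition R fails, such a coordinate exists. If $b\ne0$, it can be chosen among the coordinates of $\mathcal B$. ∎
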